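# Equilibrium Existence in Open-Ended Diffusion Auctions With Private Information Is Highly Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

In a diffusion auction, competing sellers pay their bidders to invite friends. Galimullin, Mittelmann and Perrussel showed how to verify equilibria of such auctions on a known network over a fixed number of rounds, and proposed incomplete information as a next step. We study the resulting Bayesian game, with positive incentives and no deadline.

If sellers fully observe each other's auctions, a pure Nash equilibrium exists and can be computed, for every computable mechanism and any number of sellers. Suppose instead that each seller sees only her own auction, and whether, but not where, her bidders also bid. Then equilibrium existence is $\Sigma^1_1$-complete. This holds with three sellers, for every mechanism satisfying a simple competition condition, including the first-price and VCG auctions. It is just as hard to distinguish auctions with a pure equilibrium from auctions with no mixed $\varepsilon$-equilibrium, for a constant $\varepsilon>0$. In the hard instances at most four referrals can ever be made, and payoffs do not depend on when they are made.

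## 1 Introduction

A seller on a social network can enlarge her market by rewarding bidders who pass the news of her auction on (Li et al. 2017). Most work on these *diffusion auctions* concerns the incentives of buyers. Galimullin, Mittelmann and Perrussel (2026) turned to the sellers. In their model, several sellers concurrently pay buyers for referrals, and the resulting network determines who sells to whom. They gave logics that express Nash equilibria over a fixed number of steps, with model checking in P or PSPACE. They also showed that it is NP-complete to decide whether the sellers can jointly reach a goal in any number of steps.

These results assume that the sellers know the whole network and all valuations. Yet a seller pays for referrals largely because she does not know whom she will reach. Accordingly, the first open direction in that paper is verification under incomplete information. The basic question there is whether the sellers have an equilibrium, and whether an algorithm can tell.

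One might expect a finite problem. Each referral uses up part of a budget, so only boundedly many can occur, and the outcome does not depend on their timing. The usual undecidability proofs for games simulate a machine along a play with unboundedly many state changes, and no such play exists here. However, a seller may wait, and others may notice when she stops waiting. We show that this is enough to place the problem outside the arithmetical hierarchy.

**Contribution.** We add a finite common prior to the model, assume that incentives are positive, and impose no deadline.

1. Under *public observation*, a pure equilibrium always exists and can be computed (Theorem 1).
2. Under *local observation*, a seller sees her own auction and which of her bidders have joined some rival. For every *competitive* mechanism (Definition 4) with at least three sellers, equilibrium existence is then $\Sigma^1_1$-complete, and hardness holds with a constant approximation gap (Theorem 2). This is the main result. It implies that some auctions have a pure equilibrium but no computable approximate one.
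3. For the same mechanisms and observations, a version of the problem stays undecidable when the auction closes at a random time. One cannot decide whether some closing rate supports an equilibrium in which nobody pays for referrals (Theorem 3).

To the best of our knowledge, Theorem 2 is the first undecidability result for equilibrium existence in finite-state games where each player acts a bounded number of times and payoffs ignore timing.

## 2 Diffusion Auctions With Incomplete Information

We recall the model of Galimullin, Mittelmann and Perrussel (2026). We omit agent names, which only the logic needs.

**Definition 1.** A *market network* consists of sellers $s_1,\dots,s_n$, a finite set of buyers, and the following data:

- a symmetric friendship relation $F$, in which all friends of a seller are buyers;
- a budget $Bdg(a)\geqslant 0$ for each agent;
- a valuation $0\leqslant V(b)\leqslant Bdg(b)$ for each buyer;
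- an incentive $I(b,s)>0$ for each buyer $b$ and seller $s$.

All numbers are rational. The members of $F(s)$ are the *bidders* of $s$. A *mechanism* computes from each market network an allocation, payments, and non-negative rational utilities $U$. The *revenue* of $s$ is $U(s)-Bdg(s)$.

In a *round*, each seller $s$ either skips or picks a bidder $b$ with $I(b,s)\leqslant Bdg(s)$. A buyer picked by several sellers accepts the highest incentive, with ties broken by the order of the sellers. If $b$ accepts the offer of $s$, the *referral* $(s,b)$ takes place. The amount $I(b,s)$ moves from the budget of $s$ to that of $b$, and all buyers who are friends of $b$ become bidders of $s$.

**Definition 2.** A *Bayesian diffusion auction*, or simply an *auction*, for a given mechanism is a finite set of market networks over the same agents, called *worlds*, with a prior of positive rational probabilities.

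The *position* of a seller consists of her budget, her bidders, their valuations, and the incentives she would pay them. A buyer is *contested* if she is a bidder of at least two sellers. Sellers make an observation initially and after every round.

- Under *public observation*, every seller sees all positions and all referrals.
- Under *local observation*, a seller sees her own position and which of her bidders are contested.

Under either regime, buyers who have not yet been reached stay hidden.

A world is drawn from the prior, and rounds $t\in\mathbb N=\{1,2,\dots\}$ are played. Since incentives are positive, the network changes only finitely often. The *profit* of a seller is her utility in the final network minus her initial budget. Equivalently, it is her final revenue minus the incentives she has paid.

**Definition 3.** A *strategy* maps a seller's past observations and choices to a distribution over her available choices. It is *pure* if it never randomises. Sellers randomise independently. A strategy profile is an *$\varepsilon$-equilibrium* if no seller can raise her expected profit by more than $\varepsilon$ by changing her strategy. An *equilibrium* is a $0$-equilibrium. A profile is *silent* if, with probability 1, no referral takes place.

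We may regard a strategy as a random pure strategy, by making all random choices in advance. In particular, it suffices to check pure deviations.

**Example 1.** Let $z$ be a bidder of $s_2$ with valuation $0$, and a friend of a bidder $g$ of $s_1$. If $s_1$ pays $g$ in round $t$, then $z$ becomes contested. Under local observation, $s_2$ learns the number $t$, but she is not told which rival acted. If the friend of $g$ is one bidder of $s_2$ in some worlds and a different bidder in the others, then $s_2$ also learns a bit about the world.

## 3 Equilibria Under Public Observation

Friendships between buyers never change. Hence referrals by different sellers *commute*. In a given world, a seller's position depends only on the sequence of her own referrals, and the network depends only on these $n$ sequences. So if a seller acts out of turn, the others can carry on as though she had not acted yet.

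**Theorem 1.** *Under public observation, every auction has a pure equilibrium, for every mechanism and any number of sellers. Such an equilibrium can be computed from the auction.*

*Proof.* A *record* $h$ lists the initial positions and then a sequence of referrals, each with the resulting position of its seller. We require that in some world these referrals, made one at a time, are legal and produce these positions. Let $W(h)$ be the set of such worlds. There are finitely many records.

Let $u(h)$ be the vector of expected profits, conditional on $W(h)$, if nothing happens after $h$. We define vectors $v(h)$ from longer records to shorter ones. For a referral $(s,b)$ that is legal after $h$, let $v(h;s,b)$ be the expectation, conditional on $W(h)$, of $v$ at the record produced by this referral.

If $v_s(h;s,b)>u_s(h)$ for some legal $(s,b)$, we *designate* one such seller $s$, together with a buyer $b$ maximising $v_s(h;s,b)$, and put $v(h)=v(h;s,b)$. Otherwise nobody is designated, and $v(h)=u(h)$. Whenever $s$ or nobody is designated at $h$, we have

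$$v_s(h)\geqslant u_s(h)\quad\text{and}\quad v_s(h)\geqslant v_s(h;s,b)\ \text{ for all legal } b. \tag{1}$$

*The strategies.* The sellers maintain a common record $h$. For each seller they also keep a queue of her referrals that have taken place but have not been entered in $h$. After each round they add the new referrals to the queues and repeat the following step as long as possible.

- If a seller is designated at $h$, move the head of her queue to $h$.
- If nobody is designated, move the head of the first non-empty queue to $h$.

In the next round the designated seller, if any, picks the designated buyer, and everyone else skips. Her choice is legal because her queue is empty. By commutativity, $h$ is always a record and $W(h)$ contains the true world.

*Deviations.* Let $s$ use any pure strategy while the others comply. A referral by another seller is entered immediately. Another designated seller can fail only in a round in which $s$ makes a referral, so she eventually succeeds. Thus every play settles, with all queues empty, at a record where $s$ or nobody is designated.

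We claim that if the process passes through $h$ in some world, then it does so in all worlds of $W(h)$. Moreover, it either stops at $h$ in all of them or enters the same referral next in all of them.

We use induction on the length of $h$. The first assertion is clear for initial records, and otherwise follows from the claim for the predecessor of $h$. The second is clear if a seller other than $s$ is designated. In the remaining case, the next entry can only be the first referral of $s$ not listed in $h$, and no other seller makes an unlisted referral before it is entered. Take two worlds of $W(h)$. While only listed referrals have taken place, the observations in the two worlds coincide. So do the choices. So do the resulting referrals, since incentives are part of the positions. Hence $s$ makes the same first unlisted referral in both worlds, or makes none in either. This proves the claim.

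By the claim and (1), backward induction over the records that are reached shows that the expected profit of $s$ conditional on $W(h)$ is at most $v_s(h)$. Equality holds if she complies. So the profile is an equilibrium, and its construction is effective. ∎

## 4 Equilibria Under Local Observation

The negative result needs little from the mechanism. Roughly, some group of buyers must be worth less to a seller when she shares it with a rival. Call a buyer *serious* if her valuation is positive.

**Definition 4.** A mechanism for $n\geqslant 3$ sellers is *competitive* if there are a finite non-empty multiset $G$ of positive rationals, and rationals $\rho>0$ and $0<\delta\leqslant 1$, with the following properties. Here a *crowd* is a set of buyers whose valuations form $G$.

1. A seller without serious bidders has revenue $0$.
2. A seller whose serious bidders form a crowd and are uncontested has revenue $\rho$.
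3. Suppose that the serious bidders of $s_1$ and those of $s_3$ form the same crowd, and that no other seller has any of them as a bidder. Then $s_1$ has revenue at most $\rho$, and $s_3$ has revenue $(1-\delta)\rho$.

**Example 2.** In the first-price (SMF) auction of Galimullin, Mittelmann and Perrussel, a seller receives the highest valuation among her bidders, after the top bidders of earlier sellers are removed. It is competitive with $G=\{1\}$ and $\rho=\delta=1$.

The VCG auction for unit-demand buyers, in which each seller keeps the payment for her item, is competitive with $G=\{1,1\}$ and $\rho=\delta=1$. A posted price $r>0$, with sellers served in order, is competitive with $G=\{r\}$, $\rho=r$ and $\delta=1$.

**Theorem 2.** *Fix a competitive mechanism, let $\varepsilon_0=10^{-6}\delta\rho$, and assume local observation. It is $\Sigma^1_1$-hard to distinguish*

- *auctions that have a silent pure equilibrium, from*
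- *auctions that have no $\varepsilon_0$-equilibrium, even in mixed strategies.*

*This holds for auctions with at most 68 worlds, in which only three sellers have bidders, at most four referrals can take place, and all profits lie in $[-2\rho,\rho]$. For each rational $\varepsilon\in[0,\varepsilon_0]$, the existence of an $\varepsilon$-equilibrium and the existence of a pure $\varepsilon$-equilibrium are $\Sigma^1_1$-complete.*

From now on we measure money in units of $\rho$, so that $\rho=1$. The four lemmas below are proved in the Technical Appendix.

### 4.1 Encoding Tilings in Waiting Times

We first turn the rounds themselves into the cells of a grid.

**Definition 5.** A *specification* $\mathcal S$ consists of a finite non-empty set $K$ of colours, relations $R_1,R_2,R_3\subseteq K^2$, and sets $D,E\subseteq K$. A *schedule* for $\mathcal S$ consists of functions $c:\mathbb N\to K$ and $f_1,f_2,f_3:\mathbb N\to\mathbb N$ such that, for all $t$ and $k$:

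- (S1) $f_k(t)>t$;
- (S2) $(c(t),c(f_k(t)))\in R_k$;
- (S3) $f_1(f_2(t))=f_2(f_1(t))$;
- (S4) $c(t)\in D$ iff $c(f_1(t))\in E$, and if both hold then $f_3(t)=f_3(f_1(t))$.

Condition (S3) makes $f_1$ and $f_2$ the two directions of a grid. Conditions (S1) and (S4) prevent a row from staying in $D$ forever.

**Lemma 1.** *Deciding whether a specification has a schedule is $\Sigma^1_1$-hard.*

We now build an auction $\mathcal A(\mathcal S)$. Sellers $s_1$ and $s_2$ are the *provers*, and $s_3$ is the *challenger*. Any further sellers have no bidders.

The challenger may start a test in a round $t$ of her choice. A prover of type $k$ who is alerted in round $t$ is meant to respond in round $f_k(t)$ with colour $c(t)$. Responses that violate Definition 5 leak a valuable secret to the challenger. She chooses $t$ herself, so one faulty round is enough, and this gives the constant gap. Separate worlds, called duels, ensure that she almost never starts a test in an approximate equilibrium.

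**Worlds.** A world consists of a *scenario* and two bits $x,y$. The bits are uniform, and the three components are independent. There are 14 scenarios called *tests*, each of probability $1/35$, and 3 called *duels*, each of probability $1/5$.

**Buyers.** Some buyers are *gates*. A gate has an owner and a *price*, which is the incentive its owner would pay it. All other incentives equal $3$, which exceeds every seller's budget. So a seller can pay only her own gates, and offers never conflict.

A gate *leads to* a buyer if the two are friends, and to a crowd if it leads to all its members. Distinct crowds are disjoint, and all buyers outside crowds have valuation $0$. Each buyer's budget equals her valuation. A world has no friendships other than those listed below. Some buyers are called *lamps*. A lamp is *lit* when it is contested.

**The challenger.** Put
$$\kappa=\tfrac35+\tfrac{3}{35}(1-\delta).$$
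In every world, the challenger has budget $\kappa+\frac12$. Her initial bidders are her gates $a_Z$, one for each $Z\subseteq K$, each of price $\kappa$. Paying one of them is a *challenge*. Since $\kappa>\frac12$, she can challenge at most once.

**Tests.** In a test, prover $s_j$ has budget $2$ and the following bidders:

- her gates $g_{j,\tau}$ for $\tau\in K$, each of price $2$ (paying $g_{j,\tau}$ is *answering with colour $\tau$*);
- a *bell*, which *rings* in the round in which it becomes contested;
- one of three private tag buyers, which tells her a *type* $k\in\{1,2,3\}$.

Every $a_Z$ leads to the bell of $s_1$ and to a tag buyer naming the test. In a *parallel* test, every $a_Z$ also leads to the bell of $s_2$. In a *serial* test, all gates of $s_1$ lead to the bell of $s_2$ instead.

In all tests except the three called $\mathsf{live}_k$, the gate $a_Z$ also leads to:

- the lamps $\ell$, $\ell'$, $\ell^1_{Z,0}$, $\ell^1_{Z,1}$, $\ell^2_{Z,0}$, $\ell^2_{Z,1}$;
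- two gates $e_0,e_1$ of the challenger, each of price $\frac12$.

The gate $e_x$ leads to a crowd. Paying $e_i$ is *guessing* that $x=i$.

The tests are as follows, where $k$ ranges over $\{1,2,3\}$.

| Test | Wiring | Types of $s_1,s_2$ | Further friendships |
|---|---|---|---|
| $\mathsf{live}_k$ | parallel | $k,k$ | All $a_Z$ and all gates of $s_1$ lead to one common crowd. |
| $\mathsf{time}_k$ | parallel | $k,k$ | All gates of $s_1$ lead to $\ell'$. All gates of $s_{1+x}$ lead to $\ell$. |
| $\mathsf{copy}_k$ | parallel | $k,3$ | $\mathit{Check}(=)$ |
| $\mathsf{step}_k$ | serial | $k,3$ | $\mathit{Check}(R_k)$ |
| $\mathsf{grid}$ | serial | $1,2$ if $x=0$; $2,1$ if $x=1$ | All gates of $s_2$ lead to $\ell$. |
| $\mathsf{wait}$ | serial | $1,3$ if $x=0$; $3,3$ if $x=1$ | If $x=0$, each $g_{2,\tau}$ with $\tau\in E$ leads to $\ell$. If $x=1$, each $g_{1,\tau}$ with $\tau\in D$ leads to $\ell$. |

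For $R\subseteq K^2$, $\mathit{Check}(R)$ denotes these friendships, for every $Z\subseteq K$:

- $g_{1,\tau}$ leads to $\ell^1_{Z,y}$ if $\tau\in Z$;
- $g_{2,\tau'}$ leads to $\ell^2_{Z,x\oplus y}$ if no $\tau\in Z$ has $(\tau,\tau')\in R$.

Either lamp alone says nothing about $x$, but together they reveal it.

**Duels.** In the three duels, respectively only $s_1$, only $s_2$, or both provers are *funded*. A funded prover has budget $\frac14$, and an unfunded one has budget $0$. The bidders of each prover are:

- four gates of her own, called *doors*, of price $\frac14$ and indexed by $\{0,1\}^2$;
- two $x$-lamps and two $y$-lamps, each pair numbered $0,1$.

Her door $(x,y)$ leads to a crowd of its own. Each of her doors leads to the other prover's $y$-lamp number $y$. Every $a_Z$ leads to a further crowd and to the $x$-lamps number $x$ of both provers.

Thus a challenge displays $x$ to both provers, and paying a door displays $y$ to the other prover. After a challenge each funded prover wants to act eventually, but wants the other to act first.

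This completes the construction. There are at most $17\cdot4=68$ worlds. The challenger can make at most two referrals and each prover at most one, and profits lie in $[-2,1]$. We record three consequences.

**(A)** A prover knows from the start whether she is in a test. Until she answers, she observes only her type and the round in which her bell rings. Answering gives her a profit of at most $-1$, and not answering gives her $0$.

**(B)** Until she challenges, the challenger's observation is constant and is the same in all worlds. So whether, when and with which $Z$ she challenges is independent of the world and of the provers' random choices.

**(C)** The challenger's expected profit equals her expected *bonus*, defined as

- $\delta$, if she challenges in a test $\mathsf{live}_k$ and $s_1$ never answers;
- $\frac12$, if she guesses correctly, and $-\frac12$, if she guesses wrongly;
- $0$, in all other cases.

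Indeed, apart from the bonus, a challenge costs $\kappa$ and earns $1$ in a duel, $1-\delta$ in a test $\mathsf{live}_k$, and $0$ elsewhere. By (B), these earnings have expectation $\kappa$.

**Lemma 2.** *If $\mathcal S$ has a schedule, then $\mathcal A(\mathcal S)$ has a silent pure equilibrium.*

**Lemma 3.** *In every $\varepsilon$-equilibrium of $\mathcal A(\mathcal S)$, the probability of a challenge is at most $40\varepsilon$.*

Now fix arbitrary strategies of the provers. Let $T_j^k(t)\in\mathbb N\cup\{\infty\}$ be the round in which $s_j$ answers if she has type $k$ and her bell rings in round $t\in\mathbb N\cup\{\infty\}$. Here $\infty$ means never. By (A), this random variable does not depend on the test. The variables of $s_1$ are independent of those of $s_2$.

A *probe* is a pure strategy of the challenger that challenges in a fixed round, guesses only in one fixed test, and guesses only in a round directly following a referral. Its *advantage* is the probability of a correct guess minus the probability of a wrong guess, conditional on that test.

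**Lemma 4.** *Let $\eta=1/100$. Suppose that every probe has advantage at most $\eta$, and that for all $k$ and all $t\in\mathbb N$,*
$$\Pr[T_1^k(t)\leqslant t]\leqslant\eta\quad\text{and}\quad\Pr[T_1^k(t)=\infty]\leqslant\eta .$$
*Then $\mathcal S$ has a schedule.*

*Proof of Theorem 2.* For hardness, by Lemmas 1 and 2 it suffices to obtain a schedule from an $\varepsilon_0$-equilibrium of $\mathcal A(\mathcal S)$. Let $p$ be its probability of a challenge. By Lemma 3, $p\leqslant40\varepsilon_0$. We verify the hypotheses of Lemma 4.

Prover $s_1$ can stop answering in tests and keep her behaviour in duels. By (A) and (B), this gains her at least $\frac1{35}(1-p)\Pr[T_1^k(\infty)<\infty]$ for each $k$. A bell that rings in round $t$ cannot affect her choices up to round $t$. Hence
$$\Pr[T_1^k(t)\leqslant t]\leqslant\Pr[T_1^k(\infty)<\infty]\leqslant70\varepsilon_0<\eta .$$

By (C), the challenger's expected profit is at most $p$. So no strategy gives her more than $41\varepsilon_0$. Challenging in round $t$ and never guessing gives her at least $\frac{\delta}{35}\Pr[T_1^k(t)=\infty]$. This probability is therefore at most $1435\cdot10^{-6}<\eta$. A probe gives her at least $\frac1{70}$ times its advantage, so its advantage is at most $2870\varepsilon_0<\eta$. Lemma 4 now yields a schedule.

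For membership in $\Sigma^1_1$, note that a profile is a countable family of real numbers. An expected profit is the limit, as $N\to\infty$, of the expected profit after $N$ rounds. The latter is a computable polynomial in finitely many of these numbers.

Every round in which a seller does not skip contains a referral, hers or a rival's. So on every play she skips from some round on. By bounded convergence, the profit of a deviation is the limit of the profits of its truncations, which skip after round $N$. It therefore suffices to check pure truncated deviations, and these are finite objects. Thus being an $\varepsilon$-equilibrium, or a pure one, is an arithmetical property of the profile. The existence of such a profile is $\Sigma^1_1$. ∎

In particular, no sound and recursively axiomatised proof system can certify all auctions that have an equilibrium, or all that have none. There is also a consequence for the sellers themselves.

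**Corollary 1.** *For every competitive mechanism, some auction under local observation has a pure equilibrium but no hyperarithmetical, and hence no computable, $\varepsilon_0$-equilibrium.*

*Proof.* Otherwise $\mathcal S$ would have a schedule iff $\mathcal A(\mathcal S)$ had a hyperarithmetical $\varepsilon_0$-equilibrium. By a theorem of Kleene, existential quantification over hyperarithmetical reals turns an arithmetical predicate into a $\Pi^1_1$ predicate (see Sacks 1990). A $\Sigma^1_1$-hard set would then be $\Pi^1_1$, which is impossible. ∎

### 4.2 Auctions That Close at Random

With a fixed deadline the game is finite, so it has a mixed equilibrium by Nash's theorem. An intermediate model has a *closing rate* $\lambda\in(0,1)$. After each round, the auction closes with probability $\lambda$, independently of everything else, and profits are evaluated in the network reached. Plays are now almost surely finite. A platform may want to know whether its sellers can deter each other from diffusing at all.

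**Theorem 3.** *Fix a competitive mechanism and assume local observation. It is undecidable whether an auction has a silent equilibrium for some closing rate. It is also undecidable whether it has one for all sufficiently small closing rates. Both statements hold when only three sellers have bidders and at most four referrals can take place.*

The proof, in the Technical Appendix, uses periodic tilings to keep the provers' delays bounded.

## Related Work

**Diffusion auctions.** Work following Li et al. (2017) designs mechanisms in which buyers bid and invite truthfully. Recent examples are Guo et al. (2025) and Zhang et al. (2026). The game between sellers, its update rule and the SMF auction are due to Galimullin, Mittelmann and Perrussel (2026). We add the prior, the observations and randomised strategies.

**Undecidability of equilibria.** The existence of mixed equilibria is undecidable in concurrent games (Ummels and Wojtczak 2011), even with three players and terminal rewards (Bouyer, Markey and Stan 2014). Those results concern exact equilibria. For concurrent stopping games, Brice, Henzinger and Thejaswini (2026) decide an approximate version of constrained existence.

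Under imperfect information, the undecidability of team games (Peterson and Reif 1979; Pnueli and Rosner 1990) carries over to equilibria (Gutierrez, Perelli and Wooldridge 2018; Bouyer 2018). Approximation is already undecidable for partially observable Markov decision processes (Madani, Hanks and Condon 2003). All these lower bounds use plays with unboundedly many state changes, so they do not apply to budgeted referrals. Theorem 2 uses at most four changes.

**Timing and information.** Two-player stopping games with symmetric information have $\varepsilon$-equilibria (Shmaya and Solan 2004). Commutativity is what allows exact pure equilibria for any number of sellers in Theorem 1. Laraki showed that stopping games with asymmetric information may have no value (see the account in Jacobovic 2021). Our duels are a variant of this "name the larger number" phenomenon. Jakobsen, Sørensen and Conitzer (2016) study how clocks leak information in finite games. They show that the existence of a leak-free timing is decidable in linear time when a designer fixes the timing.

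**Borrowed techniques.** Checking two isolated provers against each other comes from Peterson and Reif (1979) and Ben-Or et al. (1988). The gadget $\mathit{Check}(R)$ is a conditional disclosure of a secret in the sense of Gertner et al. (2000). Attaching a game without equilibria, in order to reduce constrained existence to plain existence, is a standard device, used for instance by Ummels and Wojtczak (2011).

## Conclusion

In diffusion auctions with positive incentives and no deadline, the possibility of verification depends on what sellers observe. Under public observation a pure equilibrium can always be computed. Under local observation, for every competitive mechanism, even the existence of an approximate equilibrium is $\Sigma^1_1$-complete. Hence no extension of the logics of diffusion incentives that expresses this property has decidable model checking, and bounding the number of referrals does not help.

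Three questions remain open. Our reduction needs three sellers, and we do not know what happens with two. It uses the fact that a seller is not told which rival has reached her bidder, and we do not know whether revealing this restores decidability. Finally, the equilibria of Lemma 2 rest on threats that are costly to carry out, so our results do not cover refinements such as sequential equilibrium.

## Technical Appendix

**Lemma 1.** *Deciding whether a specification has a schedule is $\Sigma^1_1$-hard.*

*Proof.* The following problem is $\Sigma^1_1$-complete (Harel 1985). Given a finite set $\Theta$ of Wang tiles and $\theta_0\in\Theta$, is there a tiling of the quadrant $\{(i,j): i,j\geqslant0\}$ in which $\theta_0$ occurs infinitely often in the row $j=0$?

Let $K=\Theta\times\{0,1\}^2$. In a colour $(\theta,e,z)$, the bit $e$ marks the bottom row, and $z$ records whether the left neighbour is in $D$. A pair $((\theta,e,z),(\theta',e',z'))$ belongs to

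- $R_1$ if $\theta'$ fits to the right of $\theta$ and $e=e'$;
- $R_2$ if $\theta'$ fits above $\theta$;
- $R_3$ if $e'=1$.

Let $D$ consist of the colours with $e=1$ and $\theta\neq\theta_0$, and let $E$ consist of those with $z=1$.

Suppose that a recurring tiling exists. Identify the cell $(i,j)$ with the round $\pi(i,j)=1+j+(i+j)(i+j+1)/2$. This is a bijection that increases in both arguments. Colour $(i,j)$ with its tile, with $e=1$ iff $j=0$, and with $z=1$ iff $i>0$ and the colour of $(i-1,j)$ is in $D$. Let $f_1$ and $f_2$ be the steps to the right and upwards.

Let $f_3(\pi(i,0))=\pi(m+1,0)$, where $m\geqslant i$ is least such that $(m,0)$ carries $\theta_0$. For $j>0$, let $f_3(\pi(i,j))$ be any later round in the bottom row. Conditions (S1)–(S3) and the equivalence in (S4) hold by construction. If the colour of $(i,0)$ is in $D$, then $i$ and $i+1$ give the same $m$. This is the rest of (S4).

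Conversely, take a schedule and put $t_0=f_3(1)$. Place at $(i,j)$ the tile of $c(f_1^i(f_2^j(t_0)))$. By (S2) and (S3), this is a tiling. By (S2), all rounds $t_i=f_1^i(t_0)$ have $e=1$. If $\theta_0$ occurred only finitely often in the bottom row, then $c(t_i)\in D$ for all large $i$. By (S4), $f_3(t_i)$ would be eventually constant. This contradicts $f_3(t_i)>t_i\to\infty$. ∎

For the next two proofs, we compute profits in duels. Suppose that a prover pays a door when $m\in\{0,1,2\}$ of the bits $x,y$ have been displayed to her in earlier rounds. Her *score* is then $2^m-1$, that is, $0$, $1$ or $3$. If she never pays, her score is $0$.

**(D)** *In each duel, a prover's expected profit is a quarter of her expected score.*

To see this, fix pure strategies and consider the round in which she pays. If $x$ has not been displayed to her, there has been no challenge, so $x$ has been displayed to nobody. If $y$ has not been displayed to her, no door has been paid, so $y$ has been displayed to nobody. A seller who has already paid may know more, but she has no choices left.

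Hence changing the undisplayed bits changes no choice up to and including this round. So the prover picks the right door with conditional probability $2^{m-2}$, and her expected profit is $2^{m-2}-\frac14=(2^m-1)/4$.

**Lemma 2.** *If $\mathcal S$ has a schedule, then $\mathcal A(\mathcal S)$ has a silent pure equilibrium.*

*Proof.* The challenger always skips, and the provers always skip in duels. In a test, a prover of type $k$ whose bell rings in round $t$ answers in round $f_k(t)$ with colour $c(t)$. This is possible by (S1). If her bell never rings, she never answers. The profile is silent, and all profits are $0$.

A deviating prover gains nothing in tests, by (A). In duels nothing is displayed to her, so she gains nothing by (D).

Suppose that the challenger deviates by paying $a_Z$ in round $t$. In $\mathsf{live}_k$, prover $s_1$ answers, so the bonus is $0$. In each other test, the challenger's new position does not depend on $x$ or $y$. Until she guesses, her observation changes only when lamps light. We check that the lamps she sees are independent of $x$.

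- In $\mathsf{time}_k$, both $\ell$ and $\ell'$ light in round $f_k(t)$.
- In $\mathsf{copy}_k$ and $\mathsf{step}_k$, the rounds and colours $\tau,\tau'$ of the answers do not depend on $x$ or $y$. The pair $(\tau,\tau')$ lies in the relation being checked, by (S2) in the case of $\mathsf{step}_k$. If $\tau\in Z$, only $\ell^1_{Z,y}$ lights. If $\tau\notin Z$, at most $\ell^2_{Z,x\oplus y}$ lights. Each of $y$ and $x\oplus y$ is independent of $x$.
- In $\mathsf{grid}$, the lamp $\ell$ lights in round $f_2(f_1(t))$ if $x=0$ and in round $f_1(f_2(t))$ if $x=1$. These are equal by (S3).
- In $\mathsf{wait}$, by (S4), the lamp $\ell$ either lights in round $f_3(t)$ for both values of $x$, or lights for neither.

So a guess is as likely to be wrong as correct. By (C), the deviation has expected profit $0$. ∎

**Lemma 3.** *In every $\varepsilon$-equilibrium of $\mathcal A(\mathcal S)$, the probability of a challenge is at most $40\varepsilon$.*

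*Proof.* Let $p$ be this probability. Draw the sellers' pure strategies and the bits $x,y$. Call a prover *willing* if she eventually pays a door in the duel where only she is funded. In the duel where both are funded, she behaves in the same way until some door has been paid. Put
$$\alpha_j=\Pr[\text{challenge, and } s_j\text{ is willing}],\qquad \beta_j=\Pr[\text{no challenge, and } s_j\text{ is willing}],$$
and let $\alpha=\alpha_1+\alpha_2$ and $\beta=\beta_1+\beta_2$.

We first bound the expected scores in the given profile. When only $s_j$ is funded, her expected score is at most $\alpha_j$. When both are funded, a door is paid only if some prover is willing, and whoever pays first has not been shown $y$. The two scores then total at most $1+3$ if there is a challenge, and at most $0+1$ otherwise. Summed over both provers and the three duels, the expected scores are therefore at most
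$$\alpha+4\min(p,\alpha)+\beta .$$

Now let $s_j$ deviate in duels only. When funded, she waits until round $N$ and pays a door consistent with the bits displayed to her. As $N\to\infty$, her expected score tends to $p$ when only she is funded, and to $p+2\alpha_{3-j}+\beta_{3-j}$ when both are. Summed over the two unilateral deviations, these limits total $4p+2\alpha+\beta$.

The difference between the two totals is
$$4p+\alpha-4\min(p,\alpha)\geqslant p .$$
Each duel has probability $\frac15$. By (D), the limiting gains of the two deviations sum to at least $p/20$. Each gain is at most $\varepsilon$, so $p\leqslant40\varepsilon$. ∎

**Lemma 4.** *Let $\eta=1/100$. Suppose that every probe has advantage at most $\eta$, and that $\Pr[T_1^k(t)\leqslant t]\leqslant\eta$ and $\Pr[T_1^k(t)=\infty]\leqslant\eta$ for all $k$ and all $t\in\mathbb N$. Then $\mathcal S$ has a schedule.*

*Proof.* We use the following fact.

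(∗) *If $X,X'$ are independent discrete random variables and $\Pr[X=X'\in J]\geqslant1-\gamma$ with $\gamma<\frac13$, then there is a value in $J$ that each of them takes with probability at least $1-\gamma$.*

Indeed, $\sum_{z\in J}\Pr[X=z]\Pr[X'=z]\leqslant\max_{z\in J}\Pr[X=z]$, and likewise for $X'$. So each variable has such a value. If the two values differed, we would have $\Pr[X=X']\leqslant2\gamma<1-\gamma$.

All probes below challenge in round $t$, where $t\in\mathbb N$ is arbitrary. The set $Z$ is arbitrary unless specified.

*Step 1: rounds.* Write $T_j=T_j^k(t)$. In $\mathsf{time}_k$, consider the probe that guesses $1$ as soon as exactly one of $\ell,\ell'$ is lit. If $x=0$, the lamps light together, so the probe is never wrong. If $x=1$, it guesses whenever $T_1>t$ and $T_1\neq T_2$. This event therefore has probability at most $2\eta$, and so
$$\Pr[t<T_1=T_2<\infty]\geqslant1-4\eta .$$
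By (∗), there is a round $f_k(t)>t$ that each of $T_1^k(t)$ and $T_2^k(t)$ equals with probability at least $1-4\eta$. This defines $f_k$ and gives (S1).

*Step 2: colours.* Let $C_j^k(t)$ be the colour of the answer made in round $T_j^k(t)$, or $\bot$ if there is none. Write $C_1=C_1^k(t)$ and $C_2=C_2^3(t)$.

In $\mathsf{copy}_k$, consider the probe that pays $a_Z$ and guesses $i\oplus i'$ as soon as lamps $\ell^1_{Z,i}$ and $\ell^2_{Z,i'}$ are both lit. It is never wrong, so
$$\Pr[C_1\in Z,\ C_2\in K\setminus Z]\leqslant\eta .$$
Averaging over all $Z\subseteq K$ shows that $C_1$ and $C_2$ are distinct members of $K$ with probability at most $4\eta$. We also have $\Pr[C_1=\bot]\leqslant\eta$ by hypothesis, and $\Pr[C_2=\bot]\leqslant4\eta$ by Step 1. Hence $\Pr[C_1=C_2\in K]\geqslant1-9\eta$.

By (∗), there is a colour $c(t)$ that each of $C_1$ and $C_2$ equals with probability at least $1-9\eta$. It is the most likely value of $C_2^3(t)$, so it does not depend on $k$.

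Call the response of a prover of type $k$ to a ring in round $t$ *regular* if it comes in round $f_k(t)$ and has colour $c(t)$. For $s_2$ with type $1$ or $2$, we drop the condition on the colour. Every response is regular with probability at least $1-13\eta$.

In a serial test, a regular response of $s_1$ with type $k$ rings the bell of $s_2$ in round $f_k(t)$. Steps 1 and 2 apply to that round too, because by (A) prover $s_2$ cannot tell who rang. Hence, in every world of a serial test, both responses are regular with probability at least $1-26\eta$.

*Step 3: condition (S2).* Suppose that $(c(t),c(f_k(t)))\notin R_k$. In $\mathsf{step}_k$, use the guessing rule of Step 2 with $Z=\{c(t)\}$. This probe is never wrong, and it guesses whenever both responses are regular. Its advantage is at least $1-26\eta>\eta$, a contradiction.

*Step 4: conditions (S3) and (S4).* Consider $\mathsf{grid}$ or $\mathsf{wait}$. Let $r_x\in\mathbb N\cup\{\infty\}$ be the round in which $\ell$ lights, given $x$, when both responses are regular. Then $r_x>t$, and:

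- in $\mathsf{grid}$, $r_0=f_2(f_1(t))$ and $r_1=f_1(f_2(t))$;
- in $\mathsf{wait}$, $r_0=f_3(f_1(t))$ if $c(f_1(t))\in E$, and $r_1=f_3(t)$ if $c(t)\in D$, and each is $\infty$ otherwise.

So (S3) and (S4) say exactly that $r_0=r_1$ in the respective test.

Suppose that $r_0\neq r_1$. Consider the probe that guesses $i$ immediately if $\ell$ lights in round $r_i$, and otherwise does not guess. It is wrong only if some response is irregular. At least one $r_i$ is finite, and the probe is correct when $x=i$ and both responses are regular. Its advantage is at least
$$\tfrac12(1-26\eta)-26\eta=0.11>\eta,$$
a contradiction. Thus $c,f_1,f_2,f_3$ form a schedule. ∎

**Theorem 3.** *Fix a competitive mechanism and assume local observation. It is undecidable whether an auction has a silent equilibrium for some closing rate. It is also undecidable whether it has one for all sufficiently small closing rates. Both statements hold when only three sellers have bidders and at most four referrals can take place.*

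*Proof.* No decidable set contains all finite sets of Wang tiles that admit a doubly periodic tiling of the plane and excludes all those that admit no tiling (Gurevich and Koryakov 1972).

Given a non-empty tile set $K$, let $R_1$ and $R_2$ be its horizontal and vertical matching relations. Put $R_3=K^2$ and $D=E=\emptyset$. Take $\mathcal A(\mathcal S)$ for this specification, and raise both the price of a challenge and the challenger's budget by $\varepsilon_0$.

As in (C), her expected profit given a challenge is now her expected bonus minus $\varepsilon_0$. The bonus $\delta$ is now earned in $\mathsf{live}_k$ when $s_1$ does not answer before closing. It suffices to prove the following two implications.

*A periodic tiling gives a silent equilibrium for all small $\lambda$.* Let $m$ be a period in both directions. Write each round as $t=1+m^2q+mi+j$, with $q\geqslant0$ and $0\leqslant i,j<m$. Let $c(t)$ be the tile at $(i,j)$. Let $f_1,f_2,f_3$ increase $q$ by one and replace $(i,j)$ by $(i+1,j)$, $(i,j+1)$ and $(i,j)$ respectively, modulo $m$. This is a schedule with $f_k(t)-t<2m^2$.

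Use the profile of Lemma 2. Closing is independent of the world, so the provers still gain nothing by deviating, and guesses still have expected bonus $0$. After a challenge in a test, the auction closes before $s_1$ answers with probability at most $2m^2\lambda$. So the profile is an equilibrium whenever $2m^2\lambda\leqslant\varepsilon_0$.

*A silent equilibrium for some $\lambda$ gives a tiling.* We apply Lemma 4 to the provers' strategies, viewed in the game without closing. Every round is played with positive probability, so silence implies $\Pr[T_1^k(t)\leqslant t]=0$.

Put $\zeta=70\cdot10^{-6}$, and condition on round $t$ being played. The challenger's equilibrium profit is $0$. So every strategy that challenges in round $t$ has conditional expected bonus at most $\varepsilon_0$. As in the proof of Theorem 2, this gives two bounds.

- Round $T_1^k(t)$ is not played with probability at most $\zeta$, where round $\infty$ is never played. In particular, $\Pr[T_1^k(t)=\infty]\leqslant\zeta$. Since $T_1^k(t)>t$, we also get $\lambda\leqslant\zeta$.
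- In the game with closing, every probe that challenges in round $t$ has advantage at most $\zeta$.

Consider the probe for $\mathsf{time}_k$ from Step 1 of Lemma 4. It is never wrong. It is correct if $x=1$, $T_1^k(t)\neq T_2^k(t)$, and round $T_1^k(t)+1$ is played. The last condition fails with probability at most $2\zeta$. Hence $\Pr[T_1^k(t)\neq T_2^k(t)]\leqslant4\zeta$. So round $T_2^k(t)$ is not played with probability at most $5\zeta$.

These bounds hold for all $t$ and $k$, and closing is memoryless. Therefore, in any test with a challenge in round $t$, the following event has probability at least $1-7\zeta$: both provers answer, and the round after the later answer is played.

A probe guesses only directly after a referral. On this event, it therefore behaves exactly as it does without closing. Outside this event, closing can only cancel a guess. So its advantage without closing is at most $8\zeta<\eta$.

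By Lemma 4 there is a schedule. The map $(i,j)\mapsto c(f_1^i(f_2^j(1)))$ tiles the quadrant, and by compactness $K$ tiles the plane. ∎
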